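\documentclass[preprint,3p,12pt,authoryear]{elsarticle}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newproof{proof}{Proof}

\newcommand{\R}{\mathbb R}
\newcommand{\Sbb}{\mathbb S}
\newcommand{\Dc}{\mathcal D}
\newcommand{\Ec}{\mathcal E}
\newcommand{\db}{\mathbf d}
\newcommand{\e}{\mathbf e}
\newcommand{\f}{\mathbf f}
\newcommand{\rb}{\mathbf r}
\newcommand{\ub}{\mathbf u}
\newcommand{\vb}{\mathbf v}
\newcommand{\w}{\mathbf w}
\newcommand{\x}{\mathbf x}
\newcommand{\B}{\mathbf B}
\newcommand{\Cb}{\mathbf C}
\newcommand{\D}{\mathbf D}
\newcommand{\F}{\mathbf F}
\newcommand{\G}{\mathbf G}
\newcommand{\Hb}{\mathbf H}
\newcommand{\I}{\mathbf I}
\newcommand{\M}{\mathbf M}
\newcommand{\V}{\mathbf V}
\newcommand{\X}{\mathbf X}
\newcommand{\Z}{\mathbf Z}
\newcommand{\0}{\mathbf 0}
\newcommand{\Bf}{\mathfrak B}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\adj}{\mathrm{adj}}

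\begin{document}

\begin{frontmatter}

\title{Mixed-integer linear programming for $D$-optimal designs and a characterization of the criteria with compact formulations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The computation of optimal exact designs by mixed-integer linear programming (MILP) is studied. For $n$ design points and $m$ parameters, Harman and Rosa obtained programs with order $nm^2$ variables for a class that includes $A$-, $I$-, $G$- and $MV$-optimality; $D$-optimality and correlated observations remained out of reach. We give programs of size $O(nm)$ for these four criteria and for $D$-optimality, under any known nonsingular error covariance matrix. For binary designs, the only integer variables are those of the design, and the $D$-optimality program needs no initial design. We then determine how far such formulations can go. A continuous, homogeneous, piecewise analytic criterion can be represented exactly by programs of polynomial size, on some analytic scale, if and only if one of its integer powers is piecewise rational. For Kiefer's $\Phi_p$-criteria, this means that $p$ is an integer. For every other $p$, including $E$-optimality, and almost every model, an exact formulation is nearly as long as the list of all designs. Nevertheless, $E$-optimality can be formulated to accuracy $\epsilon$ in size $O(nm+m^2\log(1/\epsilon))$.
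\end{abstract}

\end{frontmatter}

\section{Introduction}

An optimal exact design allocates a finite number of trials so that the parameters of a regression model are estimated as precisely as possible. Such designs are seldom known in closed form. Heuristics often find good designs, but a certificate of optimality usually requires some kind of enumeration.

For the determinant criterion, or $D$-optimality, the standard mathematical programming model is the mixed-integer second-order cone program of \citet{SH}, recently extended to multiresponse experiments with sparsity constraints by \citet{FSH}. Specialized branch-and-bound methods use nonlinear convex relaxations \citep{HBP,PFL} or submodularity \citep{Mak}; for $E$-optimality, see \citet{HBP26}.

\citet{HR} showed that mixed-integer \emph{linear} programming (MILP) suffices for criteria that are maxima of finitely many linear functions of the covariance matrix. Following the network design formulation of \citet{Bhela}, they linearize the product of each design variable with each element of that matrix. This takes order $nm^2$ variables for $n$ design points and $m$ parameters, and order $nNm^2$ variables if $N$ trials may be replicated freely. They state that their approach extends neither to $D$-optimality nor to correlated observations.
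\bigskip

In this paper, we remove both restrictions and reduce the size of the programs by a factor of order $m$, or $mN/\log N$ with replications (Theorems \ref{tD} and \ref{tTrace}; see Table \ref{tbl}). We then characterize the criteria that have compact exact formulations (Theorems \ref{tDich} and \ref{tKiefer}). The characterization also explains the difficulty with $D$-optimality: the log-determinant has no compact exact formulation, although the determinant has one.

\begin{table}[h]
\centering
\begin{tabular}{l|c|c}
\hline
Problem & \citet{HR} & This paper\\ \hline
$A$, $I$, $G$, $MV$ & $O(nm^2)$ & $O(nm)$\\
$A$, $I$, $G$, $MV$, with replications & $O(nNm^2)$ & $O(nm\log N)$\\
$D$ & -- & $O(nm)$\\
$D$, with replications & -- & $O(nm\log N)$\\
$\Phi_p$, $p=2,3,\ldots$ & -- & $O(pnm)$\\
$E$, to accuracy $\epsilon$ & -- & $O(nm+m^2\log(1/\epsilon))$\\
$E$, or $\Phi_p$ with $p\notin\mathbb Z$, exactly & -- & exponential lower bound\\ \hline
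\end{tabular}
\caption{Numbers of variables and constraints. All upper bounds in the last column also hold for correlated observations.}\label{tbl}
\end{table}

Linear formulations for $D$-optimality can be obtained from general principles, but they are large. Linearizing the Cauchy--Binet expansion takes $\binom nm$ products, and the formulation of \citet{NW} for submodular functions has exponentially many constraints. For rational data, one can also encode a Boolean circuit that computes the determinant (cf.\ \citealp{Yann}), at a size that grows with the bit length of the data. We know of no earlier exact formulation whose size is polynomial in $n$ and $m$ alone.

Our constructions use several known devices. Products with binary variables are linearized as in \citet{Glover} and \citet{McC}. \citet{OTB} use one such product per design point to solve a single linear system for Bayesian $c$-optimality in spatial models, and \citet{DD} embed kriging equations in an MILP. The splitting of an error covariance matrix into a diagonal and a nonnegative definite part is taken from \citet{Liu}; see also \citet{PHM}. The new step for $D$-optimality is to link $m$ linear systems so that each one passes a leading principal minor to the next.

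The lower bounds start from the dimension argument of algebraic complexity theory \citep{SS,BH}. We use it to turn a short formulation into a functional equation for the criterion. Earlier lower bounds for mixed-integer formulations, such as those of \citet{CWZ}, concern the number of integer variables needed for combinatorial polytopes. Ours allow any number of integer variables.
\bigskip

The rest of this section fixes the notation and the model. Section \ref{sMILP} presents the formulations and Section \ref{sChar} the characterization. Sections \ref{sExt} and \ref{sDisc} contain extensions and a discussion. The longer proofs are in the Appendix.

\subsection{Notation}

We write $\Sbb^m$, $\Sbb^m_+$ and $\Sbb^m_{++}$ for the symmetric, nonnegative definite and positive definite $m\times m$ matrices, and $\preceq$ for the Loewner order. A prime denotes transposition, $\e_k$ is the $k$-th unit vector and $\|\cdot\|$ is the Euclidean norm. The elements of a matrix $\X$ are $X_{jk}$. The leading $k\times k$ submatrix of $\G$ is $\G_{[k]}$, and $\adj(\G)$ is the adjugate, which equals $1$ for a $1\times1$ matrix. ``Almost every'' refers to Lebesgue measure.

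\subsection{Optimal designs}\label{ssOD}

Let $m\ge2$ and let $\F=(\f_1,\ldots,\f_n)$ be an $m\times n$ matrix of regressors, $n\ge m$. A design $\db$ prescribes $d_i\in\{0,\ldots,N_i\}$ trials at point $i$, where $N_i\ge1$. The set $\Dc$ of permissible designs may be restricted by any further linear constraints. The set of binary designs with $N$ trials is $\Dc_N^{(n)}$. We put
$$L_i=\lceil\log_2(N_i+1)\rceil,\qquad \nu=L_1+\cdots+L_n,$$
so that $\nu=n$ for binary designs.

The observations are
$$y_{ij}=\f_i'\boldsymbol\beta+\eta_i+\varepsilon_{ij},\qquad j=1,\ldots,d_i.$$
The $\varepsilon_{ij}$ are centered, uncorrelated and of unit variance. The centered vector $\boldsymbol\eta$ is uncorrelated with them and has a known covariance matrix $\Cb\in\Sbb^n_+$. The classical model is $\Cb=\0$. Binary designs under an arbitrary error covariance matrix $\boldsymbol\Gamma\in\Sbb^n_{++}$ are also covered: rescale the observations so that $\I\preceq\boldsymbol\Gamma$, and take $\Cb=\boldsymbol\Gamma-\I$.

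Let $\D=\mathrm{diag}(\db)$, and let $\Z$ be the incidence matrix of trials and points, so that $\Z'\Z=\D$. The information matrix of the generalized least-squares estimator is
\begin{equation}\label{eM}
\M(\db)=\F\Z'(\I+\Z\Cb\Z')^{-1}\Z\F'=\F(\I+\D\Cb)^{-1}\D\F'.
\end{equation}
The second equality holds because $\det(\I+\D\Cb)=\det(\I+\Z\Cb\Z')>0$ and $\Z'(\I+\Z\Cb\Z')=(\I+\D\Cb)\Z'$. Since $\M(\db)\preceq\F\D\F'$, dividing the regressors by $(\sum_iN_i\|\f_i\|^2)^{1/2}$ ensures that
\begin{equation}\label{eNorm}
\M(\db)\preceq\I\quad\text{for all }\db\in\Dc.
\end{equation}
We assume \eqref{eNorm} in the constructions. It does not affect the optimal designs, because all our criteria are homogeneous.

Criteria are defined on $\Sbb^m_{++}$ and are minimized. Kiefer's criteria are
$$\Phi_p(\M)=\left(m^{-1}\tr(\M^{-p})\right)^{1/p},\qquad -1\le p\le\infty,$$
with the limiting cases $\Phi_0(\M)=\det(\M)^{-1/m}$ ($D$-optimality) and $\Phi_\infty(\M)=1/\lambda_{\min}(\M)$ ($E$-optimality). The criteria of \citet{HR} are
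$$\Phi_\Bf(\M)=\max_{\ell=1,\ldots,K}\tr(\B_\ell'\M^{-1}\B_\ell),$$
where $\B=(\B_1,\ldots,\B_K)$ has rank $m$. They include $A$-, $I$-, $G$- and $MV$-optimality, with $K\le n$.

By a \emph{program} we mean the minimization of one real variable subject to finitely many linear equations and nonstrict inequalities with real coefficients. The variables include $\db$, and any of the other variables may also be required to be integer. Maximization is covered by a change of sign. The \emph{size} is the number of variables and constraints, not counting the constraints that define $\Dc$.

A program \emph{represents} a function $h$ on a set $\Ec$ of designs if, for each fixed $\db\in\Ec$, its minimum is attained and equals $h(\M(\db))$. For example, the program of \citet{HR} represents $\Phi_\Bf$ on the designs that are at least as good as their initial design.

\section{MILP formulation}\label{sMILP}

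\subsection{Multiplication by the information matrix}

Write $d_i=\sum_{b=0}^{L_i-1}2^b\delta_{ib}$ with binary variables $\delta_{ib}$. Given $R>0$, put $\rho_i=R(\|\f_i\|+\sqrt{C_{ii}})$. For vectors of variables $\x,\vb\in\R^m$, consider the following \emph{block} of linear constraints, with auxiliary continuous variables $\rb,\ub\in\R^n$ and $z_{ib}$:
\begin{align}
&\vb=\F\ub,\qquad \rb=\F'\x-\Cb\ub,\qquad u_i=\textstyle\sum_b2^bz_{ib},\label{eB1}\\
&|z_{ib}|\le\rho_i\delta_{ib},\qquad |r_i-z_{ib}|\le\rho_i(1-\delta_{ib})\qquad\text{for all }i,b.\label{eB2}
\end{align}

\begin{lemma}\label{lBlock}
Let $\db\in\Dc$. Every solution of \eqref{eB1}--\eqref{eB2} satisfies $\vb=\M(\db)\x$. Conversely, if $\vb=\M(\db)\x$ and $\|\x\|\le R$, then the block has a solution with these $\x$ and $\vb$.
\end{lemma}

\begin{proof}
Constraints \eqref{eB2} say exactly that $z_{ib}=\delta_{ib}r_i$ and $|r_i|\le\rho_i$. Hence $\ub=\D\rb=\D(\F'\x-\Cb\ub)$, that is, $\ub=(\I+\D\Cb)^{-1}\D\F'\x$. The first claim now follows from \eqref{eM}.

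For the converse, define $\ub$, $\rb$ and $z_{ib}$ by these formulas. Then
$$R^2\ge\x'\M(\db)\x=(\rb+\Cb\ub)'\ub=\rb'\D\rb+\ub'\Cb\ub\ge\ub'\Cb\ub.$$
The Cauchy--Schwarz inequality gives $|(\Cb\ub)_i|\le R\sqrt{C_{ii}}$ and $|\f_i'\x|\le R\|\f_i\|$. Thus $|r_i|\le\rho_i$. \qed
\end{proof}

For $m\times m$ matrices of variables, we write $\X\xrightarrow{R}\V$ for the $m$ blocks that link the corresponding columns of $\X$ and $\V$. All blocks share the digits $\delta_{ib}$. This system has size $O(\nu m)$ and implies $\V=\M(\db)\X$.

\subsection{$D$-optimality}

The identity $\M\,\adj(\M)=\det(\M)\I$ is linear in the adjugate and the determinant, but it does not fix their common scale. We fix the scale one dimension at a time, by the linear conditions
\begin{equation}\label{eT}
\begin{gathered}
\X\text{ is upper triangular},\qquad \V\text{ is lower triangular},\\
X_{11}=1,\qquad X_{k+1,k+1}=V_{kk}\quad(k=1,\ldots,m-1).
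\end{gathered}
\end{equation}
The underlying algebra is that of fraction-free elimination \citep{Bareiss}. Triangular matrices also appear in the conic formulation of \citet{SH}, where their diagonal elements enter a geometric mean.

\begin{lemma}\label{lChain}
Let $\G\in\Sbb^m_+$, $\Delta_0=1$ and $\Delta_k=\det(\G_{[k]})$. If $\V=\G\X$ and \eqref{eT} holds, then $V_{kk}=\Delta_k$ for all $k$. Such a pair always exists: one may take $\adj(\G_{[k]})\e_k$, padded with zeros, as the $k$-th column of $\X$.
\end{lemma}

\begin{proof}
Let $\x$ be the $k$-th column of $\X$, and let $\bar\x$ consist of its first $k$ elements. By induction, $X_{kk}=\Delta_{k-1}$. Triangularity gives $\G_{[k]}\bar\x=V_{kk}\e_k$. Multiplying by $\adj(\G_{[k]})$ and reading the last element, we get
$$\Delta_k\Delta_{k-1}=V_{kk}\Delta_{k-1}.$$
This settles the case $\Delta_{k-1}\ne0$. If $\Delta_{k-1}=0$, then $\Delta_k=0$, because $\G$ is nonnegative definite. Moreover, $\x'\G\x=X_{kk}V_{kk}=0$, so $\G\x=\0$ and $V_{kk}=0$.

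The last claim follows from $\G_{[k]}\adj(\G_{[k]})\e_k=\Delta_k\e_k$ and $\e_k'\adj(\G_{[k]})\e_k=\Delta_{k-1}$. \qed
\end{proof}

We arrive at the program
\begin{equation}\label{eD}
\max\ V_{mm}\qquad\text{s.t.}\quad \X\xrightarrow{1}\V,\quad\eqref{eT},\quad\db\in\Dc.
\end{equation}

\begin{theorem}[$D$-optimality]\label{tD}
Every $\db\in\Dc$ extends to a feasible solution of \eqref{eD}, and every feasible solution satisfies $V_{mm}=\det\M(\db)$. Hence \eqref{eD} is an exact formulation of the $D$-optimal design problem. Its size is $O(\nu m)$, and only the $\nu$ digits of the design need to be declared integer.
\end{theorem}

\begin{proof}
Apply Lemmas \ref{lBlock} and \ref{lChain} with $\G=\M(\db)$. By \eqref{eNorm}, each eigenvalue of $\adj(\G_{[k]})$ is a product of $k-1$ numbers in $[0,1]$. The columns exhibited in Lemma \ref{lChain} therefore have norm at most $1$. \qed
\end{proof}

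For binary designs, eliminating $\rb$, $\ub$ and $\V$ leaves $nm+m(m+1)/2$ continuous variables, $4nm$ inequalities and $m(m+1)/2$ equations.

\subsection{$\Phi_\Bf$- and $\Phi_p$-optimality}

For a positive integer $p$, consider
\begin{equation}\label{eP}
\X_0=\I,\qquad \X_j\xrightarrow{R^j}\X_{j-1}\quad(j=1,\ldots,p),\qquad\db\in\Dc.
\end{equation}
By Lemma \ref{lBlock}, in every solution $\M(\db)$ is nonsingular and $\X_j=\M(\db)^{-j}$. A solution exists whenever $\lambda_{\max}(\M(\db)^{-1})\le R$. As in \citet{HR}, we obtain $R$ from an upper bound $\alpha$ on the optimal value.

\begin{theorem}[Trace criteria]\label{tTrace}
Consider either of the following programs.
\begin{itemize}
\item[(a)] For $h=\Phi_\Bf$: minimize $\varphi$ subject to $\varphi\ge\tr(\B_\ell'\X_1\B_\ell)$ for all $\ell$, and to \eqref{eP} with $p=1$ and $R=K\alpha/\lambda_{\min}(\B\B')$. The size is $O(\nu m+K)$.
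\item[(b)] For $h(\M)=\tr(\M^{-p})$: minimize $\tr(\X_p)$ subject to \eqref{eP} with $R=\alpha^{1/p}$. The size is $O(p\nu m)$.
\end{itemize}
The program represents $h$ on the set of its feasible designs, and this set contains every $\db\in\Dc$ with $h(\M(\db))\le\alpha$. If there is such a design, the program yields exactly the optimal designs.
\end{theorem}

\begin{proof}
It remains to check that $h(\M)\le\alpha$ implies $\lambda_{\max}(\M^{-1})\le R$. This is clear in (b). In (a), it follows from $\lambda_{\min}(\B\B')\tr(\M^{-1})\le\tr(\B'\M^{-1}\B)\le K\alpha$. \qed
\end{proof}

\subsection{$E$-optimality}

Let $L$ be a positive integer and $\epsilon=2^{-L}$. With new binary variables $\zeta_b$, put $\lambda=\epsilon(\sum_{b=0}^{L-1}2^b\zeta_b-1)$, and consider
\begin{equation}\label{eE}
\begin{aligned}
\max\ \lambda\qquad\text{s.t.}\quad&\X\xrightarrow{1/\epsilon}\V,\quad\db\in\Dc,\\
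&\X\text{ is upper triangular with a nonnegative diagonal},\\
&\V-\lambda\X\text{ is lower triangular with a unit diagonal}.
\end{aligned}
\end{equation}
Each product $\zeta_bX_{jk}$ is linearized as in \eqref{eB2}, with the bound $1/\epsilon$.

\begin{theorem}[$E$-optimality to a given accuracy]\label{tE}
Program \eqref{eE} has size $O(\nu m+m^2L)$. For each fixed $\db\in\Dc$, its maximum lies in $[\lambda_{\min}(\M(\db))-2\epsilon,\ \lambda_{\min}(\M(\db)))$.
\end{theorem}

\begin{proof}
Put $\G=\M(\db)-\lambda\I$. In a feasible solution, $\G\X$ is unit lower triangular, so $\X$ is nonsingular and all $X_{kk}>0$. The matrix $\X'\G\X$ is symmetric and lower triangular, with diagonal elements $X_{kk}$. Thus $\G$ is positive definite, and $\lambda<\lambda_{\min}(\M(\db))$.

Conversely, $\lambda$ ranges over $\{-\epsilon,0,\epsilon,\ldots,1-2\epsilon\}$. By \eqref{eNorm}, it can be chosen so that $\epsilon\le\lambda_{\min}(\G)\le2\epsilon$. The columns $(\G_{[k]})^{-1}\e_k$, padded with zeros, then have norm at most $1/\epsilon$ and form a feasible $\X$. \qed
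\end{proof}

The next section shows that an error term is unavoidable here.

\section{Representable criteria}\label{sChar}

Call $\Phi:\Sbb^m_{++}\to(0,\infty)$ \emph{regular} if
\begin{itemize}
\item $\Phi$ is continuous and $\Phi(c\M)=\Phi(\M)/c$ for all $c>0$;
\item $\Phi$ is real-analytic on each of finitely many connected open cones $U_1,\ldots,U_J$ whose union is dense in $\Sbb^m_{++}$.
\end{itemize}
A regular criterion is of \emph{rational type} if, for some positive integer $q$, the power $\Phi^q$ agrees on each $U_j$ with a rational function of the elements of $\M$.

All criteria in Section \ref{ssOD} are regular. For finite $p$, the criterion $\Phi_p$ is analytic on all of $\Sbb^m_{++}$. For $\Phi_\infty$, use the cone of matrices with distinct eigenvalues, which is connected because its complement has codimension two. The criterion $\Phi_\Bf$ is a maximum of finitely many distinct rational functions. Removing the set where two of them coincide leaves finitely many connected cones, and shows that $\Phi_\Bf$ is of rational type.

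Theorem \ref{tD} represents $-\Phi_0^{-m}$ rather than $\Phi_0$, so a meaningful lower bound must allow a change of scale. By a \emph{scale} we mean a strictly increasing real-analytic function $g:(0,\infty)\to\R$. It may depend on $\Phi$, $n$ and $N$, but not on the regressors.

\begin{theorem}[Characterization]\label{tDich}
Let $\Phi$ be a regular criterion on $\Sbb^m_{++}$.
\begin{itemize}
\item[(a)] If $\Phi$ is of rational type, there are a positive integer $q$ and a constant $c$, depending only on $m$ and $\Phi$, with the following property. For all $\F$, $\Cb$ and $\Dc$, a program of size at most $c\nu$ represents $\Phi^q$ on the nonsingular designs and excludes the singular ones.
\item[(b)] Otherwise, let $g$ be any scale, $\Cb=\0$ and $m<N<n$. For almost every $\F$ in a nonempty open set, every program that represents $g\circ\Phi$ on $\Dc_N^{(n)}$ has at least
$$\frac1n\binom{n-m}{N-m}$$
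nonzero coefficients.
\end{itemize}
\end{theorem}

Right-hand sides count as coefficients. A program of size $s$ has $O(s^2)$ coefficients. Thus, for fixed $m$ and $N=\lfloor n/2\rfloor$, the necessary size is either $O(n)$ or $2^{\Omega(n)}$. In (b), the coefficients may be arbitrary real numbers, chosen with full knowledge of $\F$, and the integer variables may be unbounded.

For Kiefer's criteria, the lower bound holds for almost every model. It also holds for programs that discard some designs, for instance those worse than an initial design.

\begin{theorem}[Kiefer's criteria]\label{tKiefer}
The criterion $\Phi_p$ is of rational type if and only if $p$ is an integer. Let $h=g\circ\Phi_p$, where $g$ is a scale and $p\in[-1,\infty]\setminus\mathbb Z$, and let $\Cb=\0$ and $m<N<n$. Then, for almost every $\F\in\R^{m\times n}$ and every $\Ec\subseteq\Dc_N^{(n)}$, any program that represents $h$ on $\Ec$ has at least
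$$\frac{|\Ec|}{n}\binom Nm\Big/\binom nm$$
nonzero coefficients. The same holds for $h(\M)=-\ln\det\M$ and for $h=\Phi_0$.
\end{theorem}

Listing the designs, with one binary variable for each, takes $O(n|\Ec|)$ nonzero coefficients. For fixed $m$, Theorem \ref{tKiefer} says that no exact formulation improves on this list by more than a polynomial factor.

Both lower bounds rest on three lemmas. Call real numbers $h_1,\ldots,h_T$ \emph{multilinearly independent} if the $2^T$ products $\prod_{t\in S}h_t$, $S\subseteq\{1,\ldots,T\}$, are linearly independent over $\mathbb Q$. This property passes to subfamilies.

\begin{lemma}\label{lCount}
Suppose that the minima of a program at $T\ge1$ fixed designs are attained and multilinearly independent. Then the program has at least $T/\log_2(T+1)$ nonzero coefficients.
\end{lemma}

Let $h$ be real-analytic on an open set $U\subseteq\Sbb^m_{++}$, and let $\M_0\in U$. Say that $h$ is \emph{extendable at} $\M_0$ if it agrees near $\M_0$ with a meromorphic function on the whole space of complex symmetric $m\times m$ matrices. For $m<N<n$, let $\Dc_0$ consist of the $\binom{n-m}{N-m}$ designs in $\Dc_N^{(n)}$ with $d_1=\cdots=d_m=1$. Let $\Omega$ be the connected component of the open set
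\begin{equation}\label{eOmega}
\{\F\in\R^{m\times n}:\ \F\D\F'\in U\text{ for all }\db\in\Dc_0\}
\end{equation}
that contains $(\M_0^{1/2},\0)$.

\begin{lemma}\label{lExt}
If $h$ is not extendable at $\M_0$, then for almost every $\F\in\Omega$ the numbers $h(\F\D\F')$, $\db\in\Dc_0$, are multilinearly independent.
\end{lemma}

\begin{lemma}\label{lRat}
Let $\Phi$ be regular, let $U$ be one of its cones, and let $g$ be a scale. Suppose that $g\circ\Phi$ is extendable at some point of $U$. Then there are an integer $\ell\ne0$ and constants $c_0$ and $c\ne0$ such that $g(1/z)=c_0+cz^\ell(1+o(1))$ as $z\downarrow0$, and $\Phi^\ell$ is rational on $U$.
\end{lemma}

\paragraph{An example with integer regressors}
The obstruction is not confined to transcendental data. Let $m=2$ and $\Cb=\0$. Take the regressors $\e_1$ and $\e_2$, three copies each of $2^b\e_1$ and $2^b(\e_1+\e_2)$ for $b=0,\ldots,k-1$, and $6k$ zero vectors. Thus $n=12k+2$; let $N=6k+2$. By base-four expansion, for all integers $0\le t,u<4^k$ there is a binary design with
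$$\M=\begin{pmatrix}1+t+u&u\\u&1+u\end{pmatrix},\qquad \lambda_{\min}(\M)=1+u+\frac t2-\frac12\sqrt{t^2+4u^2}.$$
By Fermat's two-square theorem, every prime below $16^k$ that is congruent to $1$ modulo $4$ occurs as $t^2+4u^2$. The number of these primes is of order $16^k/k$. Square roots of distinct primes are multilinearly independent \citep{Bes}, and this is preserved when each is replaced by its image under a nonconstant affine map with rational coefficients. By Lemma \ref{lCount}, representing $-\lambda_{\min}$ takes at least a constant multiple of $2^{n/3}/n^2$ nonzero coefficients.

\section{Extensions}\label{sExt}

\subsection{Design and covariance constraints}

Systems \eqref{eD} and \eqref{eP} force their outputs to equal the determinant and the covariance matrix. They can therefore be combined under any linear constraints on these quantities, including nonconvex design requirements such as zero covariances. If an admissible design with determinant $a>0$ is known, $R=1/a$ retains all designs with at least this determinant, since \eqref{eNorm} implies $\lambda_{\min}(\M)\ge\det\M$. Several copies of \eqref{eD} that share $\db$ give designs with maximin $D$-efficiency over finitely many $m$-parameter models, once their individual optimal values are known.

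Program \eqref{eD} requires no initial design. Under arbitrary linear design constraints, any of its solutions with $V_{mm}>0$ supplies the nonsingular design needed to choose $\alpha$ in Theorem \ref{tTrace}.

\subsection{Scaling and bounds}

Under \eqref{eNorm}, determinants can be very small. For $\Cb=\0$ and designs with $N$ trials, a better scaling is available. Note that Lemma \ref{lBlock} does not need \eqref{eNorm} when $\Cb=\0$.

Reparametrize the model so that $N\sum_iw_i^*\f_i\f_i'=\I$ for a $D$-optimal approximate design $\w^*$. The equivalence theorem of \citet{KW} gives $N\|\f_i\|^2\le m$, and so $\tr(\M(\db))\le m$. Suppose that a permissible design with determinant $e^{-\gamma}$ is known. The eigenvalues for any design that is at least as good satisfy $\sum_j(\lambda_j-1-\ln\lambda_j)\le\gamma$. All terms are nonnegative, and those with $\lambda_j\ge1$ are at least $(\ln\lambda_j)^2/2$. By the Cauchy--Schwarz inequality, the product of the eigenvalues exceeding $1$ is at most $e^{\sqrt{2m\gamma}}$.

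By interlacing, the same number bounds the norms of the columns in Lemma \ref{lChain}. We may thus use $R=e^{\sqrt{2m\gamma}}$ in \eqref{eD}, and the optimal value lies in $[e^{-\gamma},1]$.

\subsection{Maximum-entropy sampling}

To maximize a principal minor $\det\boldsymbol\Gamma_{SS}$ of a given order, scale $\boldsymbol\Gamma\in\Sbb^n_{++}$ so that $\boldsymbol\Gamma=\I+\F'\F$ with a square $\F$. If $\db$ is the indicator vector of $S$, then $\det\boldsymbol\Gamma_{SS}=\det(\I+\F\D\F')$. This familiar identity gives a $D$-optimal design problem with $n$ compulsory trials. Theorem \ref{tD} then yields an exact program of size $O(n^2)$ with $n$ binary variables.

\section{Discussion}\label{sDisc}

The reach of MILP in optimal design is not determined by linearity of the criterion in the covariance matrix, or by additivity of the information. Among regular criteria, it is determined by piecewise rationality. The criteria of $D$-, $A$-, $I$-, $G$- and $MV$-optimality all have formulations of size $O(nm)$ for binary designs.

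Two limitations should be kept in mind. First, our results concern exactness and size. We have made no numerical comparison, and we claim nothing about the strength of the linear relaxations or about running times. Second, the lower bounds concern programs that reproduce the criterion values on an analytic scale. They do not exclude programs that merely share the optimal designs; for instance, \eqref{eE} returns an $E$-optimal design once $\epsilon$ is small enough for the given model. Some restriction of this kind is necessary, since a program chosen with full knowledge of the model could simply fix an optimal design.

Natural next steps are to strengthen \eqref{eD} by cuts derived from approximate designs, and to decide whether Theorem \ref{tDich}(b) holds for scales that are only increasing.

\appendix

\section{Proofs}

We use the following standard facts on semialgebraic sets \citep{BCR}. Such a set has finitely many connected components. These components and the closure of the set are semialgebraic. The set is a finite union of \emph{basic} sets, each defined by finitely many polynomial equations and strict inequalities. Finally, removing a closed semialgebraic set of codimension at least two from a connected open set leaves it connected.

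\begin{proof}[Lemma \ref{lCount}]
List the nonzero coefficients, with repetitions, as $\boldsymbol\theta\in\R^s$, and let $h_1,\ldots,h_T$ be the minima. For the $t$-th design, fix all integer variables at their values in a minimizer. The remaining linear program attains $h_t$ on a minimal face of its feasible set. Such a face is the solution set of some of the constraints, taken as equations \citep[Chapter 8]{Sch}.

Choose a maximal nonsingular square submatrix of this system, and set the variables outside it to zero. Cramer's rule gives $h_t=P_t(\boldsymbol\theta)/Q_t(\boldsymbol\theta)$, where $P_t$ and $Q_t$ are polynomials with integer coefficients and $Q_t(\boldsymbol\theta)\ne0$. (If the objective variable was fixed or set to zero, take constants.) Each component of $\boldsymbol\theta$ occurs in only one row, and it occurs linearly. Hence $P_t$ and $Q_t$ have degree at most one in each variable.

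The $2^T$ numbers
$$\prod_{t=1}^TQ_t(\boldsymbol\theta)\prod_{t\in S}h_t=\prod_{t\in S}P_t(\boldsymbol\theta)\prod_{t\notin S}Q_t(\boldsymbol\theta)$$
are linearly independent over $\mathbb Q$. They lie in the rational span of the $(T+1)^s$ monomials in $\boldsymbol\theta$ whose exponents are at most $T$. Therefore $2^T\le(T+1)^s$. \qed
\end{proof}

\begin{proof}[Lemma \ref{lExt}]
Put $T=|\Dc_0|$. For a multilinear polynomial $P$ in $T$ variables, the function $\F\mapsto P\big((h(\F\D\F'))_{\db\in\Dc_0}\big)$ is real-analytic on the connected set $\Omega$. It therefore vanishes identically or only on a null set. There are countably many $P$ with rational coefficients. So, if the conclusion fails, this function vanishes identically on $\Omega$ for some $P\ne0$. We show that $h$ is then extendable.

\emph{Step 1: a functional equation.} Let $\kappa=m(m+1)/2$. Choose $\mathbf a_1,\ldots,\mathbf a_\kappa\in\R^m$ such that the matrices $\mathbf a_l\mathbf a_l'$ form a basis of $\Sbb^m$. The function
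$$H(\w)=h\Big(\M_0+\sum_lw_l\mathbf a_l\mathbf a_l'\Big)$$
extends holomorphically to a polydisc centered at $\0\in\mathbb C^\kappa$. Fix an index $j$. For $t>0$, let $H_t$ be obtained from $H$ by replacing $w_j$ with $tw_j$.

Let $\w$ be real and small, with $w_j>0$. As the first $m$ regressors, take the columns of $(\M_0+\sum_{l\ne j}w_l\mathbf a_l\mathbf a_l')^{1/2}$, and put
$$\f_{m+i}=(2^iw_j)^{1/2}\mathbf a_j,\qquad i=1,\ldots,n-m.$$
The resulting $\F$ is close to $(\M_0^{1/2},\0)$, so it belongs to $\Omega$. For $\db\in\Dc_0$, we have $h(\F\D\F')=H_t(\w)$ with $t=\sum_i2^id_{m+i}$. These integers are distinct, and they are positive because $N>m$. Order them as $t_1<\cdots<t_T$. After reordering the variables of $P$, we obtain
\begin{equation}\label{eFE}
P(H_{t_1},\ldots,H_{t_T})=0
\end{equation}
on a nonempty open set of real points in a small polydisc centered at $\0$. By the identity theorem, \eqref{eFE} holds throughout that polydisc.

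\emph{Step 2: solving for the largest dilation.} Let $\tau$ be the least index for which the germs of $H_{t_1},\ldots,H_{t_\tau}$ at $\0$ satisfy a nonzero multilinear relation. If $\tau=1$, then $H$ is constant and we are done. Otherwise, write the relation as $P_1H_{t_\tau}+P_0=0$, where $P_0$ and $P_1$ are multilinear polynomials evaluated at the first $\tau-1$ germs. The polynomial $P_1$ is nonzero, since otherwise $P_0$ would be a shorter relation. By minimality again, its value at these germs is a nonzero germ. Replacing $w_j$ with $w_j/t_\tau$ gives
\begin{equation}\label{eDil}
H=-\frac{P_0(H_{\sigma_1},\ldots,H_{\sigma_{\tau-1}})}{P_1(H_{\sigma_1},\ldots,H_{\sigma_{\tau-1}})},\qquad \sigma_i=\frac{t_i}{t_\tau}\le\sigma_{\tau-1}<1.
\end{equation}

\emph{Step 3: continuation.} We use the classical argument for functions with a multiplication theorem \citep{Poi}. Suppose that $H$ extends meromorphically to some polydisc centered at $\0$. Then the right-hand side of \eqref{eDil} is meromorphic on the polydisc whose $j$-th radius is larger by the factor $1/\sigma_{\tau-1}$, the other radii being unchanged. It agrees with $H$ near $\0$, so it extends $H$.

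The factor exceeds $1$ and does not depend on the polydisc, and $j$ was arbitrary. Thus $H$ extends to arbitrarily large polydiscs. The extensions agree by the identity theorem, and they define a meromorphic function on $\mathbb C^\kappa$. \qed
\end{proof}

\begin{proof}[Lemma \ref{lRat}]
By the Poincar\'e--Cousin theorem, every meromorphic function on $\mathbb C^\kappa$ is a quotient of two entire functions \citep[see, e.g.,][]{Hor}. Hence $B\cdot(g\circ\Phi)=A$ near a point of $U$, with $A$ and $B$ entire and $B\not\equiv0$. Taking the real or the imaginary parts of their Taylor coefficients, we may assume that these coefficients are real. Since $U$ is a connected cone, the identity theorem gives
\begin{equation}\label{eAB}
B(z\M)\,g(\Phi(\M)/z)=A(z\M)\qquad(\M\in U,\ z>0).
\end{equation}

Let $A_i$ and $B_i$ be the homogeneous parts of degree $i$ of the Taylor series at the zero matrix. Let $b$ be the least index with $B_b\not\equiv0$. Choose $\M_1\in U$ with $B_b(\M_1)\ne0$, scaled so that $\Phi(\M_1)=1$. By \eqref{eAB}, $g(1/z)$ agrees for small $z>0$ with a function that is meromorphic at $0$. This function is not constant. If $c_0$ is the constant term of its Laurent series, then $g(1/z)-c_0=cz^\ell(1+o(1))$ with $c\ne0$ and a nonzero integer $\ell\ge-b$.

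Replace $g$ with $g-c_0$ and $A$ with $A-c_0B$. For each $\M\in U$, \eqref{eAB} now gives
$$A(z\M)=cB_b(\M)\Phi(\M)^{-\ell}z^{b+\ell}+o(z^{b+\ell})\qquad(z\downarrow0).$$
Therefore $cB_b\Phi^{-\ell}=A_{b+\ell}$ on $U$, and $\Phi^\ell$ is rational there. \qed
\end{proof}

The next lemma deals with the boundaries of the cones and the zeros of the denominators. Its limiting argument is that of \citet{KN}; see also \citet{Bil} for related results.

\begin{lemma}\label{lPiece}
Let $\Phi$ be of rational type with exponent $q$. Then $\Sbb^m_{++}$ is a finite union of basic semialgebraic sets $S$, on each of which $\Phi^q=P_S/Q_S$ for polynomials $P_S$ and $Q_S$ such that $Q_S$ has no zero in $S$.
\end{lemma}

\begin{proof}
Put $\psi=\Phi^q$, and let $P_j/Q_j$ be the distinct rational functions that occur on the cones. By density and continuity, $\prod_j(Q_j\psi-P_j)=0$ on $\Sbb^m_{++}$. Consider the nonzero polynomial
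$$W=\prod_jQ_j\prod_{j<l}(P_jQ_l-P_lQ_j).$$
On $\Sbb^m_{++}\cap\{W\ne0\}$, the functions $P_j/Q_j$ are continuous and take pairwise distinct values. Hence $\psi$ equals a single one of them on each component of this set. The set is dense and $\psi$ is continuous, so taking the closure shows that the graph of $\psi$ is semialgebraic.

Choose $\Hb\in\Sbb^m$ at which the top-degree homogeneous part of $W$ is nonzero. Write $P_j(\M+s\Hb)=\sum_iP_{ji}(\M)s^i$, and define $Q_{ji}$ in the same way. For any $\M\in\Sbb^m_{++}$, the polynomial $s\mapsto W(\M+s\Hb)$ is nonzero. Thus, for all small $s>0$, the matrix $\M+s\Hb$ stays in one component, on which $Q_j\psi=P_j$ for some $j$. Let $i$ be the least index with $Q_{ji}(\M)\ne0$. Dividing by $s^i$ and letting $s\downarrow0$ gives $Q_{ji}(\M)\psi(\M)=P_{ji}(\M)$.

The finitely many semialgebraic sets $\{Q_{ji}\ne0,\ Q_{ji}\psi=P_{ji}\}$ therefore cover $\Sbb^m_{++}$. It remains to split them into basic sets. \qed
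\end{proof}

\begin{proof}[Theorem \ref{tDich}]
(a) Let $\xi$ be a bounded variable. A block with $\x=\xi\e_k$ and a sufficiently large $R$ has the outputs $v_j=M_{jk}(\db)\,\xi$. By iteration, for any fixed polynomial $P$, a fixed number of blocks produces a bounded variable equal to $P(\M(\db))\,\xi$.

Take the sets $S$ from Lemma \ref{lPiece}. Restrict the objective variable $\varphi$ to a bounded interval containing the values of $\Phi^q$ at all nonsingular designs. Produce variables equal to $Q_S(\M(\db))\varphi-P_S(\M(\db))$ for each $S$, and to $G(\M(\db))$ for each polynomial $G$ in the descriptions of the sets. Since $\Dc$ is finite, there is a $\delta>0$ such that each condition $G(\M(\db))>0$ is equivalent on $\Dc$ to $G(\M(\db))\ge\delta$.

Introduce one binary variable $y_S$ for each set, with $\sum_Sy_S=1$. Require that $y_S=1$ implies the conditions defining $S$ and the equation $Q_S\varphi-P_S=0$. All variables are bounded, so each implied inequality $\xi\ge a$ can be written as $\xi\ge a-\Lambda(1-y_S)$ with a large constant $\Lambda$. The resulting program is feasible exactly for the nonsingular designs, and it forces $\varphi=\Phi(\M(\db))^q$. The number of blocks depends only on $m$ and $\Phi$, so the size is $O(\nu)$.

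(b) There is a cone $U$ on which no nonzero integer power of $\Phi$ is rational; otherwise, the product of the absolute values of the exponents would serve as $q$. By Lemma \ref{lRat}, $g\circ\Phi$ is not extendable at any $\M_0\in U$. Apply Lemma \ref{lExt}, and then Lemma \ref{lCount} with $T=\binom{n-m}{N-m}$. Since $T+1\le2^n$, the bound follows. \qed
\end{proof}

\begin{proof}[Theorem \ref{tKiefer}]
The function $\Phi_0^m$ is rational, and so is $\Phi_p^{|p|}$ for every nonzero integer $p$. Conversely, let $\Phi_p$ be of rational type with exponent $q$. By Lemma \ref{lPiece}, the restriction of $\Phi_p^q$ to any line segment is rational on some subinterval.

Let $p$ be finite and nonzero. On the matrices $\mathrm{diag}(t,1,\ldots,1)$, the restriction is $((t^{-p}+m-1)/m)^{q/p}$. Being analytic, it is rational on all of $(0,\infty)$. As $t^{-p}\to0$, it equals $c_0+c_1t^{-p}(1+o(1))$ with $c_1\ne0$. A nonzero rational function is asymptotic to a multiple of an integer power of $t$, both at $0$ and at $\infty$. Hence $p$ is an integer.

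For $p=\infty$, use the matrices
$$2\I+t(\e_1\e_1'-\e_2\e_2')+\e_1\e_2'+\e_2\e_1',\qquad|t|<1.$$
Here $\Phi_\infty^{-q}=(2-\sqrt{1+t^2})^q=a(t)-b(t)\sqrt{1+t^2}$, with polynomials $a$ and $b$ and with $b>0$. This function is not rational on any interval, so $\Phi_\infty$ is not of rational type.

For the lower bound, let $U=\Sbb^m_{++}$ if $p<\infty$, and let $U$ be the cone of positive definite matrices with distinct eigenvalues if $p=\infty$. For $p\notin\mathbb Z$, Lemma \ref{lRat} shows that $h$ is not extendable at any point of $U$.

The same is true of the two remaining functions. The function $-\ln\det$ is $\Phi_0$ on the scale $g(t)=m\ln t$, which does not have the asymptotic form in Lemma \ref{lRat}. For $h=\Phi_0$, the lemma would give $\ell=-1$, and hence an identity $P^m=Q^m\det$ with nonzero polynomials $P$ and $Q$. Comparing the degrees in $M_{11}$ modulo $m$ rules this out.

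Next, the complement of the set \eqref{eOmega} is closed, semialgebraic and of codimension at least two. Indeed, for each $\db$, the selected $m\times N$ submatrix of $\F$ is rank deficient on a set of codimension $N-m+1\ge2$. Elsewhere, $\F\mapsto\F\D\F'$ is a submersion, so the preimage of the matrices with a repeated eigenvalue has codimension two. Thus the set \eqref{eOmega} is connected, equals $\Omega$ and has full measure.

By symmetry, Lemma \ref{lExt} applies to any $m$ design points in place of the first $m$. So, for almost every $\F$ and every $m$-point set, the values of $h$ at the designs whose supports contain that set are multilinearly independent. By double counting, some $m$-point set lies in the supports of $T\ge|\Ec|\binom Nm/\binom nm$ designs from $\Ec$. Lemma \ref{lCount} and $T+1\le2^n$ complete the proof. \qed
\end{proof}

\end{document}
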